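# Private Two-Sample Queries in a Self-Renewing Crowdsourced Database

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourced neutrality monitor stores private measurements of a neutral network and tells each of $Q$ users whether her measurements have the same distribution. Under privacy composition, the database must grow like $\sqrt Q$. We show that this growth can be avoided if the measurements of accepted users become the next database.**

**For every distance that has a non-private tolerant two-sample test, we build a service that is differentially private for all measurements, stored or submitted. Its sample size is $\mathrm{polylog}(Q)/\epsilon$ times that of the test, run at a radius smaller by a factor $\mathrm{polylog}(Q)$. Accuracy requires a neutral initial database and independent measurements that the provider does not observe, but the provider may choose each user's distribution after seeing all earlier answers. For discrete measurements, the service matches the whole sample-size tradeoff of a single non-private test, up to logarithms and a factor $1/\epsilon$.**

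**Conversely, on high-dimensional data, a private service that forgets the submissions needs $\Omega(\sqrt Q)$ records when $\delta\le Q^{-1/2}$. Publishing a private snapshot can also cost polynomially more than answering queries.**

***Index Terms*—Differential Privacy; Network Neutrality; Two-Sample Testing; Adaptive Data Analysis**

## I. Introduction

A user cannot tell from her own measurements whether her Internet Service Provider (ISP) discriminates against her. She needs a comparison with other users, whose measurements are sensitive. Abba Legnazzi, Rottondi and Verticale [1] proposed a server that keeps a sanitized snapshot of crowdsourced measurements and returns one bit for each submission. They analyze a single query, charge $Q$ queries by composition, and leave open how many measurements a significant verdict requires.

These two issues determine whether such a service can be deployed, because it must answer a whole population on one privacy budget. Even advanced composition multiplies the required database size by $\sqrt Q$. There is also a statistical threat. An ISP that sees the answers can probe the boundary of the test, learn the sampling error of the database, and shape its traffic so that discrimination goes undetected.

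We exploit a particular feature of the architecture in [1]: queries and records are objects of the same kind. A test can be arranged so that only acceptances use up the database, and each acceptance brings in fresh measurements from a nearly neutral distribution. A database of $j$ units can afford $j^2$ acceptances, which supply $j^2$ new units. Every renewal degrades the reference by a constant factor, but only $\log\log Q$ renewals are needed.

Under the accuracy model of Section III, the contributions are:

1. a reduction from private, adaptive two-sample queries to one non-private tolerant test, with polylogarithmic losses in $Q$ (Theorem 1);
2. for discrete measurements, a service that attains every point of the tradeoff between database size and submission size for one non-private test, up to logarithms and $1/\epsilon$ (Theorem 2);
3. lower bounds for services that forget the submissions (Theorem 3) or publish a snapshot (Theorem 4). The first separation is exponential.

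Section II reviews earlier work. Section III defines the model and the mechanism. Section IV states the guarantees, Section V gives the lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

NANO [2] detects discrimination by comparing users within strata of confounding variables, and [1] adds sampling and suppression to that comparison. We keep the one-bit interface of [1] but do not use its privacy theorem.

A single two-sample test is well understood. For discrete distributions, the optimal sample sizes were found in [3], and in [4][5] for samples of unequal size. Private single tests are studied in [6][7][8][9]. These works do not consider reusing one private sample for many adaptively chosen tests.

General methods for reusing data [10][11] pay a factor $\sqrt Q$. The sparse vector technique [12] and its two-threshold variant [13] are cheaper when few queries are accepted, or few are borderline. An ISP can violate both conditions. Private multiplicative weights [14] answers many linear queries, but needs a database polynomial in the dimension of a record.

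The closest work is private everlasting prediction, by Naor, Nissim, Stemmer and Yan [15]. We take from it the idea of recycling queries as the next private dataset. Its accuracy relies on queries drawn from the training distribution, and the robust version [16] still needs a share of such queries. Yan [17] handles adversarial prediction queries but does not protect them. The everlasting database of [18] buys fresh samples from the true distribution. In our setting, no query has to come from the reference distribution, and all queries are protected.

Our upper bounds use subsample-and-aggregate [19] and the splitting of heavy values from [5]. Theorem 3 combines fingerprinting [20][21] with a bound on how much a short message reveals about a score [22]. Theorem 4 uses the heavy-and-light instances of closeness testing [3], and is related to the square-root barrier for two-party privacy [23]. Its exponent $2/3$ also occurs in pan-private uniformity testing [24], which is a different model.

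## III. System Model

### A. Basic Mechanism

A measurement is an element of a universe $\mathcal U$, for example a tuple of location, service and throughput. Let $\mathcal P$ be a family of distributions on $\mathcal U$ with a pseudometric $d$. The initial database holds $N$ independent measurements from an unknown neutral distribution $p\in\mathcal P$.

In round $t=1,\dots,Q$, the ISP chooses $q_t\in\mathcal P$. User $t$ submits $n$ independent measurements from $q_t$, and the service answers *accept* or *reject*. The ISP knows $p$, the algorithm and all earlier answers. It sees neither the measurements nor the coins of the service.

The service is *$(\alpha,\beta)$-accurate* if, for every $p$ and every ISP, the following holds with probability at least $1-\beta$: every round with $q_t=p$ is accepted, and every round with $d(p,q_t)\ge\alpha$ is rejected. Distributions between these two cases may be submitted any number of times.

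An *$(r,\kappa)$-tester*, with $\kappa>1$, is a non-private algorithm that receives $m$ samples from each of two distributions in $\mathcal P$. With probability at least $0.99$, it accepts if their distance is at most $r$ and rejects if it is at least $\kappa r$.

Throughout, $Q\ge4$, $\epsilon\in(0,1]$ and $\beta,\delta\in(0,1/2)$. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the Euclidean norm. The notation $\tilde O$ hides a fixed polynomial in the logarithms of $Q$, $1/\beta$, $1/\delta$, $1/\epsilon$ and, in Theorem 2, the alphabet size $K$.

### B. Database Construction and Sanitization

Set

$$\Lambda=\ln\frac{Q}{\beta\delta},\quad L=\left\lceil\frac{C\Lambda^{3/2}}{\epsilon}\right\rceil,\quad s=\frac1{16\ln(9Q/\beta)},$$

$$G=\lceil\log_2\log_2Q\rceil,\quad j_g=2^{2^g},\quad \rho_g=\alpha(\kappa+1)^{g-G}.$$

Let $T_g$ be a $(\rho_g,\kappa)$-tester, with output 1 for acceptance. A *block* consists of $m$ measurements. Each submission is divided into $L$ test blocks and $L$ reserve blocks.

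The service runs in generations $g=0,\dots,G-1$. The database of generation $g$ consists of $R=j_gL$ blocks $X_1,\dots,X_R$, so the initial database has $2L$ blocks. A submission with test blocks $Y_1,\dots,Y_L$ is handled as follows.

1. Compute the score $\frac1{RL}\sum_{i,l}T_g(X_i,Y_l)$, using independent tester coins for each $l$.
2. Accept if the score plus fresh $\mathrm{Lap}(2s)$ noise is at least $1/2+\theta$. The variable $\theta\sim\mathrm{Lap}(s)$ is drawn at the start and redrawn after each acceptance.
3. On acceptance, store the reserve blocks without reading them.
4. After $j_g^2$ acceptances in this generation, replace the database by the $j_{g+1}L$ stored blocks.

Since $j_{G-1}^2\ge Q$, the service answers all $Q$ queries.

### C. Privacy Definition

The privacy adversary chooses the initial database and all submissions, arbitrarily and adaptively, and sees every answer. For one measurement, in the database or in a submission, it supplies two candidate values. A hidden bit $b$ selects the value that is used. The service is *$(\epsilon,\delta)$-private* if, for every such adversary, every set $E$ of views and both values of $b$,

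$$\Pr[\text{view}\in E\mid b]\le e^\epsilon\Pr[\text{view}\in E\mid 1-b]+\delta .$$

Privacy thus relies on no distributional assumption.

## IV. Privacy and Accuracy Evaluation

### A. General Case

**Theorem 1.** *Suppose that $(r,\kappa)$-testers with $m$ samples exist for all $r\in[\rho_0,\alpha]$, where*

$$\rho_0=\frac{\alpha}{(\kappa+1)^G}\ge\frac{\alpha}{(\kappa+1)(\log_2Q)^{\log_2(\kappa+1)}}.$$

*Then the service of Section III-B is $(\epsilon,\delta)$-private and $(\alpha,\beta)$-accurate, with*

$$N=n=O\!\left(\frac m\epsilon\,\ln^{3/2}\frac Q{\beta\delta}\right).$$

*The tester $T_0$ may be replaced by any test that, with probability $0.99$, accepts equal distributions and rejects distributions at distance at least $\rho_1$. If that test uses $m_0$ reference samples and $m$ user samples, then $N=2Lm_0$ suffices.*

A trusted database the size of one submission is therefore enough to start the service.

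### B. Range Counts and the Gaussian Model

**Corollary 1.** *There are $(\epsilon,\delta)$-private, $(\alpha,\beta)$-accurate services in the following cases.*

*(a) The distance is $d(p,q)=\sup_{h\in\mathcal H}|p(h)-q(h)|$, for a countable family $\mathcal H$ of sets with VC dimension $v\ge1$, and $\alpha\le1$. Here $N=n=\tilde O(v/(\epsilon\alpha^2))$. Honest users receive correct answers even if all other submissions are arbitrary.*

*(b) The distance is the norm of the difference of the means, for distributions on a separable Hilbert space whose covariances have Hilbert–Schmidt norm at most $F\ge\alpha^2$. Here $N=n=\tilde O(F/(\epsilon\alpha^2))$.*

Case (a) covers the Kolmogorov distance between real-valued throughputs. It also covers a simultaneous compliance test on the means of $D$ binary indicators, for which $v\le\log_2D$.

Case (b) covers the $D$-dimensional Gaussian model with identity covariance, for which $F=\sqrt D$. One non-private test already needs $\Omega(\sqrt D/\alpha^2)$ samples there [25], while estimating the mean needs $\Omega(D/\alpha^2)$.

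### C. Discrete Measurements

Suppose that generalization maps each measurement to one of $K$ values, and that $d$ is total variation distance. One non-private test with sample sizes of order $N_0$ and $n_0$ exists when

$$\min(N_0,n_0)\ge\frac{K}{\alpha^2\sqrt M},\qquad M=\min\{\max(N_0,n_0),K\}. \tag{1}$$

Up to a constant, this condition is also necessary, at least for $\alpha$ between $K^{-1/12}$ and a small constant [3][4][5].

**Theorem 2.** *For all integers $N_0,n_0$ satisfying (1), there is an $(\epsilon,\delta)$-private, $(\alpha,\beta)$-accurate service for all distributions on $K$ values, with $N=\tilde O(N_0/\epsilon)$ and $n=\tilde O(n_0/\epsilon)$.*

Two additional arguments are needed. When $n_0\ge N_0$, we replace total variation, for which tolerant testing is expensive, by an auxiliary metric. When $N_0>n_0$, one submission may be too small to replace a database block. We then show that the initial database withstands about $K/(\alpha^2n_0)$ acceptances. This is just enough to collect the roughly $K/\alpha^2$ measurements from which a permanent reference can be learned.

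## V. Assessment of Alternative Designs

### A. Services That Forget the Submissions

A service has *memory $S$* if it carries at most $S$ bits from one round to the next, apart from the initial database, its coins and the round number. Answering from a fixed sanitized snapshot, as in [1], has memory 0. Recording all previous answers takes memory $Q$.

**Theorem 3.** *Let $\mathcal U=\{0,1\}^D$, let $d$ be the largest difference between coordinate means, and let $\alpha=1/4$. Every $(\epsilon,\delta)$-private, $(\alpha,1/3)$-accurate service with memory $S$ and $D\ge300Q(1+nS)$ satisfies*

$$N\ge\frac{Q}{5\epsilon\sqrt Q+8\delta Q}.$$

*This holds even if the ISP ignores the answers and only the initial database is protected.*

For $\delta\le\epsilon/\sqrt Q$, the bound is $\Omega(\sqrt Q/\epsilon)$. Corollary 1(a) solves the same problem with $N=n=\tilde O(\epsilon^{-1}\log D)$.

### B. Published Snapshots

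The server could instead publish a snapshot and let each user run her own test.

**Theorem 4.** *(a) Consider $K\ge4$ values and total variation distance, with $\alpha\le1/404$ and $\delta\le K^{-1/2}$. Suppose that a user who has an $(\epsilon,\delta)$-private snapshot and knows $q$ exactly decides correctly with probability $2/3$, for every fixed pair with $q=p$ or $d(p,q)\ge\alpha$. Then $N=\Omega(K^{2/3}/\alpha^{4/3})$.*

*(b) Consider any finite family $\mathcal P$, and let the ISP read the snapshot before choosing $q$. If the user errs with probability at most $\beta$, then some function of the snapshot is within $\alpha$ of $p$ with probability at least $1-4\beta$.*

By (b), a snapshot that resists the ISP is as expensive as learning $p$. Take small constants $\alpha,\beta,\epsilon$ and $\delta=o(1/N^2)$. Learning then needs $\Omega(K)$ records for $K$ values, and $\sqrt D$ records up to logarithms for $D$ indicators [20]. It is impossible with any finite $N$ for the Kolmogorov distance on the real line [26].

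TABLE I. DATABASE SIZE FOR $K$ VALUES, UP TO LOGARITHMS (SMALL CONSTANT $\alpha,\beta,\epsilon$; $\delta\le K^{-1/2}$)

| Design | $n\approx K^{2/3}$ | $n\approx K$ |
|---|---|---|
| One non-private test | $K^{2/3}$ | $K^{1/2}$ |
| $Q$ private adaptive tests (Theorem 2) | $K^{2/3}$ | $K^{1/2}$ |
| Private snapshot, $q$ fixed in advance | $\ge K^{2/3}$ | $\ge K^{2/3}$ |
| Snapshot read by the ISP | $\ge K$ | $\ge K$ |

## VI. Conclusion

We described a crowdsourced database that renews itself from the submissions it accepts. For range counts, mean tests and discrete measurements, it answers $Q$ adaptive two-sample queries privately with sample sizes polylogarithmic in $Q$. In high dimension, remembering the submissions is necessary for this.

Privacy is per measurement, as in [1]. Accuracy assumes a neutral initial database and, outside Corollary 1(a), honestly sampled submissions. We have not optimized the logarithmic factors, and we do not claim that the dependence on $\epsilon$ is optimal. It remains open whether the loss of radius in Theorem 1 is necessary for general distances.

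## Appendix A: Proof of Theorem 1

We use two facts from [12].

- With threshold noise $\mathrm{Lap}(s)$ and query noise $\mathrm{Lap}(2s)$, answering adaptive queries of sensitivity $w$ up to the first acceptance is $(2w/s,0)$-private.
- For every $\delta'>0$, an adaptive composition of $c$ mechanisms, each $(\epsilon_1,0)$-private with $\epsilon_1\le1$, is $(\epsilon_1\sqrt{2c\ln(1/\delta')}+2c\epsilon_1^2,\ \delta')$-private.

Let $k=\lceil\log_3(9Q^2/\beta)\rceil$ and $\delta'=\min(\delta,30^{-k})$, so that $\ln(1/\delta')=O(\Lambda)$.

*Privacy.* Replacing one database block of generation $g$ changes each score by at most $1/(j_gL)$. The generation is therefore a composition of at most $j_g^2$ runs, each $(u/j_g,0)$-private, where $u=2/(sL)$. By the choice of $L$,

$$u\sqrt{2\ln(1/\delta')}+2u^2\le\epsilon.$$

Hence each generation is $(\epsilon,\delta')$-private with respect to its database blocks. An initial or reserve measurement is read in at most one generation, and later generations depend on it only through the answers.

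A test measurement affects one score, by at most $1/L$. The noise on that score gives $(1/(2sL),0)$-privacy, and everything that follows is post-processing. This proves privacy.

For accuracy we use the following form of the generalization property of privacy. Its moment proof follows the approach of [10].

**Lemma 1.** *Let $X_1,\dots,X_R$ be independent, with $R\ge10k$, and let $W$ be the output of a $(1,30^{-k})$-private algorithm on them. Suppose that $f_i(w,x)\in[0,1]$ and $\mathbb Ef_i(w,X_i)\le1/100$ for all $w$ and $i$. Then*

$$\Pr\Big[\sum_if_i(W,X_i)\ge R/5\Big]\le3^{1-k}.$$

*Proof.* For a set $I$ of indices, put $a_I=\mathbb E\prod_{j\in I}f_j(W,X_j)$. Fix $i\in I$, and let $W'$ be the output when $X_i$ is replaced by an independent copy. By privacy,

$$a_I\le e\,\mathbb E\prod_{j\in I}f_j(W',X_j)+30^{-k}\le\frac e{100}\,a_{I\setminus\{i\}}+30^{-k}.$$

The second step holds because $X_i$ is independent of $(W',X_{-i})$, and this pair has the same law as $(W,X_{-i})$. Iterating gives $a_I\le(e/100)^k+2\cdot30^{-k}$ when $|I|=k$.

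Suppose that $\sum_if_i\ge R/5$. The sum of $f_{i_1}\cdots f_{i_k}$ over ordered tuples of distinct indices is then at least $(R/5-k)^k\ge(R/10)^k$. There are at most $R^k$ such tuples. By Markov's inequality, the probability is at most $(e/10)^k+2\cdot3^{-k}\le3^{1-k}$. ∎

*Accuracy.* Fix $g$ and condition on the execution before generation $g$, excluding blocks that have not been read. The database blocks are then independent, with $X_i\sim p_i^m$. Here $p_i=p$ if $g=0$, and otherwise $p_i$ is the distribution of the user who supplied the block.

Call a vote of $T_g$ *wrong* if it violates the tester's requirement for the pair $(p_i,q)$. Let $f_i(q,x)$ be the probability that $T_g(x,Y)$ is wrong when $Y\sim q^m$. Then $\mathbb Ef_i(q,X_i)\le1/100$ for every $q$.

Fix a round $t$. Let $W=q_t$ if round $t$ lies in generation $g$, and otherwise let $W$ be a dummy value for which all $f_i$ vanish. Since $W$ is a post-processing of the answers, Lemma 1 applies. Take a union bound over at most $Q^2$ pairs $(g,t)$. Except with probability $\beta/3$, the expected fraction of wrong votes, given the past, is below $1/5$ in every round.

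The $L$ test blocks of a round are fresh and independent. By Hoeffding's inequality, except with probability $Qe^{-L/200}\le\beta/3$, the actual fraction of wrong votes is always at most $1/4$. Finally, except with probability $\beta/3$, all of the at most $2Q+1$ Laplace variables have magnitude below $1/8$.

On these events we show by induction that $d(p_i,p)\le\rho_g$ for all blocks of generation $g$. This is clear for $g=0$. Assume it for $g$, and consider a round of that generation.

- If $q_t=p$, every rejecting vote is wrong. The score is at least $3/4$, so the service accepts.
- If $d(q_t,p)\ge\rho_{g+1}$, then $d(q_t,p_i)\ge\kappa\rho_g$ for all $i$. Every accepting vote is wrong, so the score is at most $1/4$ and the service rejects.

All accepted distributions thus lie within $\rho_{g+1}$ of $p$, which completes the induction. Since $\rho_{g+1}\le\alpha$, the service is accurate. In generation 0 all $p_i$ equal $p$, so only the two stated properties of $T_0$ are needed. ∎

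## Appendix B: Proof of Corollary 1

*Case (a).* Run the service with $\alpha/2$ in place of $\alpha$ and with $\kappa=3$. Shuffle each submission before dividing it into blocks. Let $T_g$ accept when the empirical distributions of its two blocks are within $2\rho_g$. The privacy proof is unchanged.

Let $\hat q_t$ be the empirical distribution of submission $t$, and take $m=O((v+\ln(LQ/\beta))/\rho_0^2)$. We use the VC inequality [27], which also holds for sampling without replacement by Hoeffding's comparison [28]. Except with probability $\beta/2$:

- each initial block is within $\rho_0/4$ of $p$;
- each block of submission $t$ is within $\rho_0/4$ of $\hat q_t$;
- for each honest user, $\hat q_t$ is within $\rho_0/4$ of $q_t$.

Assume also the bound on the Laplace variables from Appendix A.

Suppose inductively that every database block of generation $g$ is within $5\rho_g/4$ of $p$. For an honest user with $q_t=p$, all compared blocks are within $7\rho_g/4$ of each other, so the score is 1. For any submission with $d(\hat q_t,p)\ge4\rho_g$, they are at least $5\rho_g/2$ apart, so the score is 0.

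Every accepted submission therefore satisfies $d(\hat q_t,p)<\rho_{g+1}\le\alpha/2$. This continues the induction, and it shows that every honest user with $d(q_t,p)\ge\alpha$ is rejected.

*Case (b).* We use a standard statistic.

**Lemma 2.** *Let $p,q$ have mean difference $\Delta$, and let $F'$ be the sum of the Hilbert–Schmidt norms of their covariances. Let $x_1,x_2$ and $y_1,y_2$ be independent means of $m'$ samples each, from $p$ and from $q$ respectively. There is a constant $c_0>0$ with the following property. If $F'/m'\le c_0(r^2+\|\Delta\|^2)$, then with probability $0.999$ the test $\langle x_1-y_1,x_2-y_2\rangle\le2r^2$ accepts when $\|\Delta\|\le r$ and rejects when $\|\Delta\|\ge2r$.*

*Proof.* Let $\Sigma$ be the covariance of $x_1-y_1$, whose Hilbert–Schmidt norm is at most $F'/m'$. The statistic has mean $\|\Delta\|^2$ and variance

$$2\langle\Delta,\Sigma\Delta\rangle+\operatorname{tr}\Sigma^2\le2\|\Delta\|^2F'/m'+(F'/m')^2.$$

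For small $c_0$, Chebyshev's inequality puts it within $(r^2+\|\Delta\|^2)/10$ of its mean with probability $0.999$. Both claims follow. ∎

This gives $(r,2)$-testers with $O(F/r^2)$ samples, and Theorem 1 applies. ∎

## Appendix C: Proof of Theorem 2

Represent a value by its indicator vector. The covariance of a distribution $q$ then lies between $0$ and $\operatorname{diag}(q)$, so its Hilbert–Schmidt norm is at most $\|q\|$.

To *split* by positive integers $(a_i)$ is to replace each occurrence of value $i$ by a uniformly random one of $a_i$ new values [5]. Splitting preserves total variation distance.

### Case 1: $n_0\ge N_0$

Define the metric

$$d_M(p,q)^2=\frac1{M^2}\sum_i\left(\sqrt{1+Mp_i}-\sqrt{1+Mq_i}\right)^2.$$

Put $\Delta=q-p$, $w_i=1+M(p_i+q_i)$ and $J=\sum_i\Delta_i^2/w_i$. Then $d_M^2\le J\le4d_M^2$. By Cauchy–Schwarz, $\|\Delta\|_1^2\le J\sum_iw_i\le3KJ$. Total variation distance at least $\alpha$ therefore implies $d_M\ge\alpha'=\alpha/\sqrt{3K}$.

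We construct testers for $d_M$ at every radius $r\le\alpha'$. Draw $M$ samples from each distribution, let $a_i$ be one plus the number of occurrences of $i$, and split. Call the resulting distributions $p',q'$, and put $\Delta'=q'-p'$.

For $B\sim\mathrm{Bin}(M,x)$ we have $\mathbb E[1/(1+B)]\le1/(Mx)$. Hence $\mathbb E[1/a_i]\le\min\{1/(Mq_i),3/w_i\}$, which gives

$$\mathbb E\|q'\|^2\le1/M,\qquad \mathbb E\|\Delta'\|^2\le12d_M^2.$$

In the other direction, Cauchy–Schwarz gives $J^2\le\|\Delta'\|^2\sum_i\Delta_i^2a_i/w_i^2$. The last sum has expectation at most $J$, because $\mathbb Ea_i\le w_i$. Three applications of Markov's inequality show that, with probability $0.997$,

$$\|q'\|^2\le\frac{1000}M,\qquad\frac{d_M^2}{1000}\le\|\Delta'\|^2\le12000\,d_M^2. \tag{2}$$

Apply Lemma 2 to $p',q'$ at radius $110r$, using fresh samples with $m'=\lceil C/(\sqrt Mr^2)\rceil$. Its hypothesis holds because $F'\le2\|q'\|+\|\Delta'\|$ and $\sqrt M\,r\le1$. By (2), this is an $(r,7000)$-tester with $M+2m'$ samples.

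For $T_0$, take $r=\rho_0$ and choose the $a_i$ from the user's samples alone. The bound on $\|q'\|$ and the lower bound on $\|\Delta'\|$ still hold, and $\Delta'=0$ when $q=p$. This test uses only $2m'$ reference samples.

Now apply Theorem 1 to $d_M$ and $\alpha'$. By (1), $m'=\tilde O(N_0)$ at every required radius. Since $M\le n_0$ and $N_0\le n_0$, the stated sizes follow.

### Case 2: $N_0>n_0$

In this case put $\Lambda=\ln(KQ/\beta)$ and $A=C_A\Lambda^3$. The constant $C_A$ is large compared with all the constants $C$ below. Set

$$\lambda=\frac1M,\quad r=\frac{\alpha}{20\sqrt K},\quad b=\sqrt{\frac\lambda{N_0}},\quad c=\left\lceil\frac1{r^2n_0}\right\rceil .$$

We have $r\le\sqrt\lambda$ and $1/N_0\le b\le\lambda$. Condition (1) gives

$$\frac{\sqrt\lambda}{N_0}\le\frac{\sqrt\lambda}{n_0}\le Cr^2,\qquad\frac{b^2}{n_0}\le Cr^4,\qquad b^2c\le Cr^2. \tag{3}$$

The *noisy histogram* of $N'$ samples is their empirical distribution plus independent $\mathrm{Lap}(4/(\epsilon N'))$ noise in each coordinate. It is $(\epsilon/2,0)$-private.

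*The service.* Divide the database into three parts of size $N_1=\lceil AN_0/\epsilon\rceil$. Let $\tilde p$ be the noisy histogram of the first part. Split all other measurements, including the submissions, by $a_i=\max(1,\lceil4\tilde p_i/\lambda\rceil)$.

Let $\tilde x_1,\tilde x_2$ be the noisy histograms of the second and third parts, and let $x_2$ be the exact empirical distribution of the third part. Compute

$$\tilde s=\langle\tilde x_1,x_2\rangle+\xi,\qquad\xi\sim\mathrm{Lap}\big(4\|\tilde x_1\|_\infty/(\epsilon N_1)\big).$$

A submission consists of $L'=\lceil A/\epsilon\rceil$ test blocks and $\lceil An_0/\epsilon\rceil$ reserve measurements. Each test block has two halves of size $m=\lceil An_0\rceil$, with empirical distributions $y_1,y_2$. The service accepts if the fraction of accepting blocks plus $\mathrm{Lap}(1/(\epsilon L'))$ noise is at least $1/2$.

In the first phase, a block accepts if

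$$Z=\tilde s-\langle\tilde x_1,y_2\rangle-\langle\tilde x_2,y_1\rangle+\langle y_1,y_2\rangle\le r^2.$$

After $c$ acceptances, the service computes the noisy histogram $p^\circ$ of the accepted reserve measurements. From then on, a block accepts if $Z^\circ=\langle y_1-p^\circ,y_2-p^\circ\rangle\le36r^2$.

Each database measurement enters at most two $(\epsilon/2,0)$-private computations. Each submitted measurement enters at most one noisy vote or noisy histogram. The service is therefore $(\epsilon,0)$-private.

We prove accuracy in five steps, each of which fails with probability at most $\beta/5$.

*Step 1: splitting.* Let $e$ be the error of a noisy histogram of $N_1$ samples from $p$. Apply Bernstein's inequality [27] to the samples and to the noise. For fixed $u$ and $B\ge1$, except with probability $4e^{-B}$,

$$|\langle e,u\rangle|\le C\sqrt{\frac{B\sum_ip_iu_i^2}{N_1}}+C\,\frac{\sqrt B\|u\|+B\|u\|_\infty}{\epsilon N_1}. \tag{4}$$

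Taking coordinate vectors and $B=C\Lambda$ gives $|\tilde p_i-p_i|\le p_i/2+\lambda/4$ for all $i$. Hence $p_i/a_i\le\lambda$ and $\sum_ia_i\le2K+6M\le8K$.

From now on, condition on the splitting, and let $p,q$ denote split distributions, with $\Delta=q-p$. Then $\|p\|_\infty\le\lambda$ and $\|p\|\le\sqrt\lambda$. Total variation distance at least $\alpha$ implies $\|\Delta\|\ge14r$.

*Step 2: adaptive choices.* Put $e_j=\tilde x_j-p$. The right side of (4) is now at most $CbA^{-1/2}(\sqrt B\|u\|+B\|u\|_\infty)$. In particular, we may assume that

$$\|e_j\|_\infty\le Cb\Lambda A^{-1/2}\le b.$$

Fix $u$. The coordinates with $|u_i|>\|u\|/\sqrt B$ have $\ell_1$ norm at most $\sqrt B\|u\|$. Bound their contribution using $\|e_j\|_\infty$, and apply (4) to the remaining coordinates. Except with additional probability $4e^{-B}$,

$$|\langle e_j,u\rangle|\le Cb\Lambda A^{-1/2}\sqrt B\,\|u\|. \tag{5}$$

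Fix the coins of the ISP. In the first phase there are at most $Q^{c+1}$ possible histories of answers, and hence at most that many possible distributions $q$. This list does not depend on $e_1$ or $e_2$. Take $B=Cc\Lambda$ in (5), and use a union bound together with $b\sqrt c\le Cr$. Every distribution on the list then satisfies

$$|\langle e_1+e_2,\Delta\rangle|\le r\|\Delta\|/10. \tag{6}$$

*Step 3: the mean of $Z$.* Let $g=\tilde x_2-x_2$. Expanding the expectation over $y_1,y_2$ gives

$$\mathbb E_yZ=\|\Delta\|^2-\langle e_1+e_2,\Delta\rangle+\big[\langle e_1,x_2-p\rangle-\langle g,p\rangle+\xi\big].$$

The bracket does not depend on $q$. By Hoeffding's inequality and the Laplace tail bounds, its three terms have magnitude at most

$$Cb\sqrt{\Lambda/N_1},\qquad \frac{C\Lambda\sqrt\lambda}{\epsilon N_1},\qquad \frac{C\Lambda(\lambda+b)}{\epsilon N_1}.$$

Each of these is at most $C\Lambda A^{-1/2}\sqrt\lambda/N_0$. By (3), the bracket has magnitude at most $r^2/10$.

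*Step 4: the first phase.* With $\eta_j=y_j-q$,

$$Z-\mathbb E_yZ=\langle\Delta-e_1,\eta_2\rangle+\langle\Delta-e_2,\eta_1\rangle+\langle\eta_1,\eta_2\rangle.$$

The three terms are uncorrelated. Using $\|q\|\le\sqrt\lambda+\|\Delta\|$, $r\le\sqrt\lambda$ and (3),

$$\operatorname{Var}_yZ\le\frac{4\|q\|\|\Delta\|^2+4b^2}m+\frac{\|q\|^2}{m^2}\le\frac CA\,(r^2+\|\Delta\|^2)^2.$$

So with probability $0.9$, $Z$ is within $(r^2+\|\Delta\|^2)/10$ of its mean. Together with (6) and Step 3, this gives $Z\le r^2/5$ if $q=p$, and $Z\ge3r^2$ if $\|\Delta\|\ge2r$.

Given the past, the blocks of a submission are independent. A wrong answer in either case therefore has probability $e^{-\Omega(A)}$ per round. Thus the first phase is accurate, and every accepted distribution is within $2r$ of $p$.

*Step 5: the second phase.* Condition on the first phase. The $P\ge A/(\epsilon r^2)$ reserve measurements have not been read, so they are independent. By convexity, their average distribution is within $2r$ of $p$.

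By the bounded differences inequality [27], their empirical distribution deviates from that average by at most $C\sqrt{\Lambda/P}\le r/2$. The Laplace noise has norm at most $C\Lambda\sqrt K/(\epsilon P)\le r/2$. Hence $\|p^\circ-p\|\le3r$.

The statistic $Z^\circ$ has mean $h^2$, where $h=\|q-p^\circ\|$. Its variance is at most

$$2\|q\|h^2/m+\|q\|^2/m^2\le(C/A)(r^2+h^2)^2.$$

We have $h\le3r$ if $q=p$, and $h\ge11r$ if the total variation distance is at least $\alpha$. The threshold $36r^2$ separates these cases with probability $0.9$ per block, and we conclude as in Step 4. ∎

## Appendix D: Proof of Theorem 3

Let $p$ be the product distribution whose means $p_j$ are independent and uniform on $[1/2,3/4]$. Draw distinct coordinates $j_1,\dots,j_Q$ uniformly at random. Obtain $q_t$ from $p$ by setting the mean of coordinate $j_t$ to $1/2$. Let $a_t$ be the indicator of rejection in round $t$.

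For database record $X_i$, put

$$U_{ij}=\frac{X_{ij}-p_j}{p_j(1-p_j)}.$$

Given $p$, these variables are independent and centered, with $|U_{ij}|\le4$ and variance at most $16/3$.

Fix $t$. For $j\notin\{j_1,\dots,j_{t-1}\}$, let $V_j$ be the sum of the analogous terms over all measurements submitted before round $t$. The rejection probability is at most $1/3$ when $p_{j_t}=1/2$, and at least $2/3$ when $p_{j_t}=3/4$. Its derivative in $p_{j_t}$ therefore averages at least $4/3$. The law of submission $t$ does not depend on $p_{j_t}$, so differentiating the likelihood gives

$$\mathbb E\Big[a_t\Big(\sum_iU_{ij_t}+V_{j_t}\Big)\Big]\ge\frac43. \tag{7}$$

Condition on $p$, on $j_1,\dots,j_{t-1}$, on the database and on the coins. The $V_j$ are independent and sub-Gaussian with variance proxy $8Qn$. By Jensen's inequality applied to their moment generating function, any event $E$ satisfies

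$$\|\mathbb E[V\mid E]\|^2\le16Qn\ln(1/\Pr[E]).$$

The memory state $\sigma$ before round $t$ takes at most $2^S$ values, so $\mathbb E\|\mathbb E[V\mid\sigma]\|^2\le16QnS$.

The answer $a_t$ depends on earlier submissions only through $\sigma$. The index $j_t$ is independent of $\sigma$ and uniform on at least $D/2$ coordinates. Hence

$$|\mathbb E[a_tV_{j_t}]|\le\sqrt{32QnS/D}\le1/3.$$

Define $H_i=\sum_ta_tU_{ij_t}$. Summing (7) over $t$ gives $\sum_i\mathbb EH_i\ge Q$.

Let $H_i'$ be defined in the same way, but with the answers produced after $X_i$ is replaced in the database by an independent copy. Then $\mathbb EH_i'=0$ and $\mathbb E|H_i'|\le\sqrt{16Q/3}$. Both variables are bounded in magnitude by $4Q$. Applying privacy to their positive and negative parts,

$$\mathbb EH_i\le(e^\epsilon-1)\,\mathbb E|H_i'|+8Q\delta\le5\epsilon\sqrt Q+8Q\delta.$$

Summing over the $N$ records proves the theorem. ∎

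## Appendix E: Proof of Theorem 4

*Part (a).* If $\alpha\le K^{-1/4}$, the claim follows from the non-private bound $\Omega(\sqrt K/\alpha^2)$ of [29]. Otherwise, put $k=\lfloor K/2\rfloor$, $\ell=100N/k$ and $a=404\alpha$. We may assume that $\ell\le1/200$, since otherwise $N=\Omega(K)$ and the claim holds.

*Construction.* Group $2k$ values into $k$ pairs. Each pair is independently *heavy* ($B_i=1$) with probability $\ell$, and *light* otherwise. The distribution $q$ is proportional to the weights $(1,1)$ on heavy pairs and $(\ell,\ell)$ on light pairs. The user receives $B$, and hence $q$.

For $\theta\in[0,1]$, obtain $p$ by perturbing each light pair independently with probability $\theta$. A perturbed pair has weights $(\ell(1+a),\ell(1-a))$, in random order. At $\theta=0$ we have $p=q$. With probability $0.99$ at most $100\ell k$ pairs are heavy, and then at $\theta=1$ the total variation distance is at least $a/404=\alpha$.

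Let $X_i\in\mathbb N^2$ be independent Poisson counts whose means are the weights defining $p$. Give the server a uniformly random ordered selection of $N$ of these records, after padding with dummy records if there are fewer than $N$. Padding is needed with probability at most $0.01$. When it is not needed, the selected records are independent samples from $p$.

Adding one record to $X$ changes at most one selected entry under a suitable coupling. The snapshot $\sigma$ is thus $(\epsilon,\delta)$-private with respect to additions to $X$.

Let $f(\sigma,B)$ be the user's acceptance probability, and let $\phi(\theta)=\mathbb Ef$. Correctness gives $\phi(0)-\phi(1)\ge0.3$.

*The derivative.* Let $\psi$ be the law of the counts of a perturbed light pair, minus the law for an unperturbed one. Writing $|x|=x_1+x_2$,

$$\psi(x)=\frac{e^{-2\ell}\ell^{|x|}}{x_1!\,x_2!}\left[\frac{(1+a)^{x_1}(1-a)^{x_2}+(1-a)^{x_1}(1+a)^{x_2}}2-1\right].$$

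The bracket vanishes for $|x|\le1$. In general it is an even polynomial in $a$ with no constant term, so its magnitude is at most $a^22^{|x|}$. If $\nu$ is the law of the counts of a heavy pair, it follows that

$$\sum_x|\psi(x)|e^{2|x|}\le Ca^2\ell^2,\qquad\sum_x\frac{\psi(x)^2}{\nu(x)}\le Ca^4\ell^4. \tag{8}$$

Let $F_i(x,z)$ be the expectation of $f$ when $X_i$ is set to $x$ and $B_i$ to $z$, while the other pairs follow their law at $\theta$. Then

$$\frac{\phi'(\theta)}{1-\ell}=\sum_{i,x}\psi(x)F_i(x,1)+\sum_{i,x}\psi(x)\big[F_i(x,0)-F_i(x,1)\big]. \tag{9}$$

The first sum equals $\mathbb E[f\sum_i\zeta_i]$, where $\zeta_i=B_i\psi(X_i)/(\ell\nu(X_i))$. The $\zeta_i$ are independent and centered. By (8) and Cauchy–Schwarz, this sum has magnitude at most $Ca^2\ell^2\sqrt{k/\ell}$.

For the second sum, define

$$g_i(\sigma,X_{-i})=\mathbb E\big[f(\sigma,0,B_{-i})-f(\sigma,1,B_{-i})\,\big|\,X_{-i}\big],$$

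where the expectation is over $B_{-i}$ with $\sigma$ held fixed. Group privacy compares the snapshot at $X_i=x$ with the snapshot at $X_i=0$, and gives

$$|F_i(x,0)-F_i(x,1)|\le e^{2|x|}\big(\mathbb E[\,|g_i|\mid X_i=0]+\delta\big). \tag{10}$$

Given $(X,\sigma)$, the bits $B_i$ are independent. If $X_i=0$, the conditional mean $\pi$ of $B_i$ lies in $[e^{-2}\ell,\ell]$, and the conditional covariance of $f$ and $B_i$ is $-\pi(1-\pi)g_i$. Bessel's inequality therefore yields

$$\sum_{i:X_i=0}g_i^2\le C/\ell.$$

Since $\Pr[X_i=0]\ge e^{-2}$, Cauchy–Schwarz gives $\sum_i\mathbb E[\,|g_i|\mid X_i=0]\le C\sqrt{k/\ell}$.

Combine this with (8)–(10), and use $k\delta\le\sqrt k$. We obtain

$$0.3\le\sup_\theta|\phi'(\theta)|\le Ca^2\ell^{3/2}\sqrt k\le C\alpha^2N^{3/2}/K,$$

which is the claim.

*Part (b).* Let $\mathcal A(\sigma)$ be the set of $q\in\mathcal P$ that the user accepts with probability at least $1/2$, given the snapshot $\sigma$. Against an ISP that plays $p$, correctness gives $\Pr[p\notin\mathcal A(\sigma)]\le2\beta$.

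Another ISP plays a member of $\mathcal A(\sigma)$ at distance at least $\alpha$ from $p$ whenever one exists. Such a member therefore exists with probability at most $2\beta$. With probability at least $1-4\beta$, the set $\mathcal A(\sigma)$ is nonempty and all its members are within $\alpha$ of $p$. Its first member, in any fixed order, is the required estimate. ∎
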